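# Short Bars Certify a Warp: Topological Guarantees for the DIU at All Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrepancy between intersection and union (DIU) was introduced with the Topograph loss as a strict test of topological agreement between two binary segmentations. For grayscale images, it seldom vanishes at every threshold. We determine what it guarantees when it is only small. The discrepancies at all thresholds form a barcode. If no bar is longer than $\varepsilon$, homeomorphisms of the plane bring the two images to within $2\varepsilon$ of each other, up to an arbitrarily small error. The factor 2 is optimal, and the certificate can be computed in $O(n\log n)$ time. On closed orientable surfaces, the same holds with a factor independent of the genus. We also identify the metric generated by the total length of the bars as an edit distance between contour trees. Finally, a braid construction shows that short bars cannot always be removed by denoising, even in the plane.

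## 1 Introduction

Segmentation networks output grayscale maps, but their topology is usually assessed after thresholding. Topograph (Lux et al., 2025) gives a strong guarantee for a thresholded prediction. If its loss vanishes, the intersection of prediction and ground truth includes into their union by a homotopy equivalence. The accompanying DIU metric counts the homology classes that violate this condition.

This guarantee concerns one threshold and requires exact agreement. In practice, noise creates spurious components and holes that appear and disappear as the threshold moves. We therefore ask: *if every discrepancy between intersection and union is short-lived, are the two images nearly equal up to a deformation of the domain?*

The obvious approach is to remove the short-lived discrepancies by a small change of intensities and then apply the exact guarantee. We show that this approach fails, and that the answer is nevertheless yes.

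**Our contribution.** Let $D_\infty(f,g)$ be the length of the longest bar in the DIU barcode of two images. Let $D_1(f,g)$ be the total length of the bars, which equals the DIU integrated over all thresholds. Let $d_w(f,g)=\inf_h\|f-g\circ h\|_\infty$, where $h$ ranges over homeomorphisms fixing the image frame. We prove that

1. $d_w\le 2D_\infty$ in the plane, with optimal constant, and with a certificate that uses only connected components (Theorem 2.4, Proposition 3.1);
2. $d_w\le 19D_\infty$ on every closed orientable surface (Theorem 2.5);
3. in the plane, the largest pseudometric below $D_1$ is exactly an edit distance between contour trees (Theorem 2.6);
4. two planar images with values in $[0,1]$ can have arbitrarily small $D_\infty$ while lying at distance almost $1/2$ from every pair with vanishing DIU (Theorem 3.2).

**Related Work.** Losses based on persistent homology match the barcodes of prediction and ground truth (Hu et al., 2019; Stucki et al., 2023). Barcodes that measure the failure of an inclusion were studied by Cohen-Steiner et al. (2009). Up to discretization conventions, the DIU barcode is the union of the two cross-barcodes of Trofimov et al. (2024), so we do not claim the barcode itself as new. Short bars of this kind are known to force the barcodes of the two images to be close (Bauer & Lesnick, 2015).

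The distance $d_w$ is the natural pseudo-distance (Donatini & Frosini, 2007), with the frame fixed. It is a grayscale relative of the warping error of Jain et al. (2010). Comparing the barcodes of $f$ and $g$ bounds it only from below (Cohen-Steiner et al., 2007). Di Fabio & Landi (2016) identify the natural pseudo-distance on surfaces with an edit distance between Reeb graphs and leave its computation open.

The closest upper bounds are those of Bauer et al. (2021). They bound the universal distance between Reeb graphs by five times the interleaving distance, and by three times for contour trees. Our Lemma 2.1 yields an interleaving, so their theorem bounds the universal distance by a multiple of $D_\infty$. That distance allows the domain to change, however, and is insensitive to the positions of small handles. We construct homeomorphisms of the given surface and obtain the sharp planar constant. Our main tool is the folding of graphs, realized by bands, which goes back to Stallings (1965; 1983).

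## 2 Method

We encode all thresholds of both images in one combined component graph. We then alter the two images separately, along thin bands and in small discs, until each has this graph as its own component graph. Short bars limit the total change of intensity. In the plane, the two altered images then differ by a homeomorphism.

### 2.1 The DIU Barcode

Let $S$ be a closed, connected, oriented surface with a fixed closed disc $O$, the outer cell. The *planar case* is $S=S^2$. An *image* is a piecewise linear (PL) function $S\to\mathbb R$ that vanishes on $O$. A *warp* is an orientation-preserving PL homeomorphism of $S$ that fixes $O$ pointwise. The infimum defining $d_w$ is taken over warps. Homology has coefficients in $\mathbb F_2$.

For images $f$ and $g$, write
$$F_t=\{f\ge t\},\quad G_t=\{g\ge t\},\quad I_t=F_t\cap G_t,\quad U_t=F_t\cup G_t .$$
Superscripts denote backgrounds: $F^t=\{f\le t\}$, $G^t=\{g\le t\}$, $I^t=F^t\cap G^t$ and $U^t=F^t\cup G^t$. Fix a triangulation on which $f$, $g$ and $\min(f,g)$ are linear. A threshold is *regular* if it is not a value of $f$ or $g$ at a vertex. The components of a regular level set are circles, called *contours*.

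Set $V_t=H_*(U_t,I_t)$. The long exact sequence of the inclusion $i:I_t\to U_t$ gives
$$\xi_t:=\dim V_t=\dim\ker i_*+\dim\operatorname{coker}i_*,$$
which is the DIU at threshold $t$. The *DIU barcode* is the barcode of the maps $V_t\to V_s$ for $s\le t$. Thus $D_1=\int\xi_t\,dt$, and $V_t\to V_{t-k}$ is zero whenever $k>D_\infty$. Since $U_t\subseteq I_{t-\|f-g\|_\infty}$, we have $D_\infty\le\|f-g\|_\infty$.

Pixel images fit this setting. Pad them with zeros, give each cubical cell the largest value of an incident pixel, and interpolate on the barycentric subdivision. On each simplex, both images are maximal at the same vertex. Hence $I_t$ and $U_t$ meet the simplex in sets that are empty or star-shaped about that vertex, exactly when their cubical counterparts do. So $\xi_t$ is the DIU of the thresholded pixel images.

We use two standard facts. Excision gives natural isomorphisms
$$V_t\cong H_*(F_t,I_t)\oplus H_*(G_t,I_t)\cong H_*(U_t,G_t)\oplus H_*(U_t,F_t).\tag{1}$$
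Lefschetz duality gives $H_j(U^t,I^t)\cong H^{2-j}(U_t,I_t)$, naturally in regular $t$. Therefore $D_\infty(-f,-g)=D_\infty(f,g)$.

**The space between the graphs.** Define
$$\Omega=\{(x,t)\in S\times\mathbb R:\ \min(f(x),g(x))\le t\le\max(f(x),g(x))\}.$$
It deformation retracts onto each of the graphs $\Gamma^f$ and $\Gamma^g$. A subscript $J=[a,b]$ restricts these spaces to heights in $J$, and we write $J^k=[a-k,b+k]$.

**Lemma 2.1.** *Let $k>D_\infty$, and let $\Gamma$ be either graph.*

*(a) Every cycle in $\Omega_J$ is homologous in $\Omega_{J^k}$ to a cycle in $\Gamma_{J^k}$.*

*(b) Two points of $\Gamma_J$ that are connected in $\Omega_J$ are connected in $\Gamma_{J^k}$.*

*Proof.* Take $\Gamma=\Gamma^f$. Projection is a homotopy equivalence $\Omega_J\to U_a\cap U^b$ and identifies $\Gamma_J$ with $f^{-1}(J)$. The complement of $f^{-1}(J)$ in $U_a\cap U^b$ is the disjoint union of $U_a\setminus F_a$ and $U^b\setminus F^b$. By excision,
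$$H_*(\Omega_J,\Gamma_J)\cong H_*(U_a,F_a)\oplus H_*(U^b,F^b),$$
naturally in $J$. By (1) and duality, enlarging $J$ to $J^k$ induces zero on both summands. Both claims follow from the long exact sequence. ∎

**A certificate using only components.** Let $\Delta(f,g)$ be the infimum of all $k\ge0$ such that the following hold for every $t$, both for $(f,g)$ and for $(-f,-g)$.

- **(C1)** Every point of $U_t$ is connected to $I_{t-k}$ within $U_{t-k}$.
- **(C2)** Two points of $I_t$ that are connected in $U_t$ are connected in $I_{t-k}$.

The long exact sequence gives $\Delta\le D_\infty$. Both conditions remain true with $F$ in place of $I$. This is immediate for (C1). For (C2), split a path in $U_t$ between points of $F_t$ into paths in $F_t$ and paths whose endpoints lie in $I_t$.

### 2.2 Component Graphs Encoding All Thresholds

We multiply both images by a large number $\lambda$, chosen so that all half-integers are regular. This scales $\Delta$, $D_\infty$ and $d_w$ by $\lambda$. Terms $O(1)$ denote absolute constants, which disappear when we divide by $\lambda$ and let $\lambda\to\infty$.

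A *graded graph* is a finite connected multigraph whose vertices have integer levels and whose edges join consecutive levels. An edge has the level of its midpoint. A *cell* is a vertex or an edge, and a path to an edge ends at its midpoint. Maps of graded graphs preserve levels and incidence.

For $X\in\{\Gamma^f,\Gamma^g,\Omega\}$, form a graded graph as follows. Its vertices of level $m$ are the components of $X_{[m-1/2,m+1/2]}$. Its edges of level $m+\frac12$ are the components of the corresponding level set. This gives the component graphs $\mathcal G(f)$ and $\mathcal G(g)$, the *combined component graph* $\mathcal G(f,g)$, and maps
$$\mathcal G(f)\longrightarrow\mathcal G(f,g)\longleftarrow\mathcal G(g).$$

The *collapse map* from $X$ to its graph sends thin collars of the half-integer level sets to edges and the remaining pieces to vertices. It changes heights by at most $\frac12$ and is surjective on $\pi_1$. Since $\Omega$ deformation retracts onto both graphs, the two displayed maps are also surjective on $\pi_1$. In the planar case, all three graphs are trees.

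A *terracing* $\tau$ is a finite family of disjoint circles in $S\setminus O$, together with integer labels on the complementary regions that differ by one across each circle. We regard $\tau$ as a step function. Its dual graph $\mathcal G(\tau)$ is graded and has a collapse map as above. Rounding $f$ gives a terracing with graph $\mathcal G(f)$.

By the classification of surfaces, applied region by region, we have the following criterion.

**(W)** *An isomorphism between the graphs of two terracings is induced by a warp if it matches the regions containing $O$ and preserves the genus of every region.*

### 2.3 Folding Component Graphs

Let $A\to Z$ be a map of graded graphs. An *up-round over $Z$* identifies any two edges of $A$ that have the same lower endpoint and the same image in $Z$, together with their upper endpoints. The result again maps to $Z$. A *down-round* is defined symmetrically. A *$k$-sweep* consists of $k$ up-rounds followed by $k$ down-rounds.

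Rounds are surjective on $\pi_1$. They are also functorial: a map $A\to A'$ over $Z$ induces a map between the results of the same round.

**Lemma 2.2.** *An up-round of $\mathcal G(\tau)$ is realized by a terracing $\tau'$ with $0\le\tau'-\tau\le1$. The change can avoid any given disjoint discs inside the regions. The genus of a new region is the total genus of the regions merged into it, plus a nonnegative number determined by the graphs. The symmetric statement holds for down-rounds.*

*Proof.* In each region, group the upper boundary circles by their image in $Z$. Join the circles of each group in a chain by disjoint arcs, chosen one at a time. Each arc joins two different boundary circles of the region cut along the earlier arcs. Cutting along it therefore preserves both connectedness and genus.

Raise the label by one on a thin band around every arc. Each group becomes a single circle, and the regions above it are merged. This is the required quotient graph. The numbers of cuts, bands and boundary circles depend only on the graphs, so the change in genus does too, by Euler characteristic. Attaching bands cannot decrease the total genus. ∎

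**Lemma 2.3.** *Let $\alpha:\mathcal G(\tau)\to Z$ be surjective on $\pi_1$. Suppose that*

*(i) $\alpha$ becomes injective after $s\ge1$ successive $k$-sweeps over $Z$;*

*(ii) each vertex of $Z$ is joined to the image of $\alpha$ by a path staying within $k+1$ of its own level.*

*Then there is a terracing $\sigma$ with graph $Z$ and $|\sigma-\tau|\le sk+1$, in which $O$ lies at the vertex prescribed by $\alpha$. Moreover, the two resulting maps $S\to Z$ are homotopic, with the track of each $x$ at levels within $sk+O(1)$ of $\tau(x)$.*

*Proof.* Reserve a small disc in each region. Realize the sweeps by Lemma 2.2, avoiding these discs and $O$. During one sweep, a label first rises by at most $k$ and then falls by at most $k$. All labels therefore stay within $sk$ of their initial values. By (i), the resulting graph is the image of $\alpha$.

This image carries $\pi_1(Z)$, so the rest of $Z$ consists of trees, each attached at a single vertex. Any path from such a tree to the image passes through the attaching vertex. By (ii), all levels in the tree are within $k+1$ of the level of that vertex. Realize each tree by nested circles inside a reserved disc, where the label has not yet changed. This gives $\sigma$.

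The maps to $Z$ before and after a round can be chosen to agree away from the bands. Both send a neighborhood of each band into the same closed edge, so they are homotopic along that edge. For the added trees, contract each to its attaching vertex. Concatenating these homotopies proves the last claim. ∎

### 2.4 Topological Guarantees of Short Bars

**Theorem 2.4.** *All planar images satisfy*
$$d_w(f,g)\le 2\Delta(f,g)\le 2D_\infty(f,g).$$

*Proof.* After scaling, choose an integer $k$ with $\Delta<k\le\Delta+1$. Put $R=\mathcal G(f,g)$. We verify the hypotheses of Lemma 2.3 for $\mathcal G(f)\to R$ with $s=1$.

*Step 1: linked contours.* Call two contours of $f$ at a half-integer level $t$ *lower-linked* if they are connected in $U_t\cap F^t$. Call them *upper-linked* if they are connected in $U^t\cap F_t$. These two sets cover the level set $U_t\cap U^t$ of $\Omega$ and intersect in $f^{-1}(t)$. Hence two contours have the same image in $R$ exactly when a chain of linked pairs joins them.

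Lower-linked contours are connected in $F^t$. By (C2), they are also connected in $F_{t-k}$. In the tree $\mathcal G(f)$, the geodesic between them is contained in every connecting walk, so its levels lie in $[t-k,t]$.

*Step 2: one sweep suffices.* We show by induction on $j$ that lower-linked contours $e,e'$ of level $t$ are identified after $j$ up-rounds if their geodesic lies in $[t-j,t]$. The case $e=e'$, which includes $j=0$, is trivial.

Otherwise, list the edges of level $t-1$ on the geodesic in order as $x_1,\dots,x_{2r}$, where possibly $r=0$. Between $x_{2i-1}$ and $x_{2i}$, the geodesic runs below level $t-1$. These two contours are therefore connected in $F^{t-1}$.

Both contours separate $e$ from $e'$ on the sphere, so both meet a path in $U_t$ from $e$ to $e'$. They are therefore also connected in $U_{t-1}$. Since $F^{t-1}\cup U_{t-1}=S^2$ and $H_1(S^2)=0$, the Mayer–Vietoris sequence shows that they are connected in $U_{t-1}\cap F^{t-1}$. Thus they are lower-linked.

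By induction, each pair $x_{2i-1},x_{2i}$ is identified after $j-1$ rounds. At that point, all vertices of level $t-\frac12$ on the geodesic coincide. Hence $e$ and $e'$ have the same lower endpoint, and round $j$ identifies them.

By symmetry, $k$ down-rounds identify all upper-linked pairs. By functoriality, they still do so when performed after the up-rounds. After one $k$-sweep, the map to $R$ is therefore injective on edges. A map from a connected graph to a tree that is injective on edges is injective. This proves (i).

*Step 3: missing vertices are close to the image.* Let $(x,t)\in\Omega$, and assume by symmetry that $f(x)\le t\le g(x)$. Descend vertically from $(x,t)$, stopping at $\Gamma^f$ or at height $t-k$. In the second case, (C1) provides a path in $U_{t-k}$ from $x$ to $F_{t-k}$. Follow it at height $t-k$ until it first meets $F_{t-k}$. The whole path lies in $\Omega_{[t-k,t]}$ and ends on $\Gamma^f$. Collapsing it proves (ii).

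*Step 4: the warp.* Apply Lemma 2.3 to both images. We obtain terracings with the same graph $R$, within $k+O(1)$ of $f$ and $g$ respectively. In both, $O$ lies at the vertex containing $O\times\{0\}$, and every region has genus zero. By (W), they differ by a warp. Hence $d_w\le2\Delta+O(1)$, and we let $\lambda\to\infty$. ∎

Together with $D_\infty\le\|f-g\|_\infty$, this shows that the DIU barcode characterizes the warping distance up to a factor of two:
$$\tfrac12\,d_w(f,g)\ \le\ \inf_h D_\infty(f,g\circ h)\ \le\ d_w(f,g).$$

In positive genus, folding can turn loops of the graph into handles inside regions, and it may do so in different places for the two images. The intersection form allows us to match these handles. Appendix A uses this to prove the following.

**Theorem 2.5.** *On every closed, connected, oriented surface, $d_w(f,g)\le19\,D_\infty(f,g)$.*

### 2.5 The Metric Generated by the DIU

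The DIU violates the triangle inequality. Two disjoint discs have DIU two, although each has DIU zero with a large disc containing both. The largest pseudometric below $D_1$ is
$$\bar D_1(f,g)=\inf\Big\{\sum_i D_1(f_{i-1},f_i):\ f=f_0,f_1,\dots,f_r=g\Big\}.$$
We determine it in the plane.

The *contour tree* $T_f$ is obtained by collapsing each component of each level set of $f$ to a point. It is rooted at the image of $O$. We consider finite trees with a height function that is strictly monotone on edges and zero at the root, up to subdivision and isomorphism.

A *fold* identifies two edges that share an endpoint and span the same height interval. A *prune* deletes a non-root leaf and its edge. Each move, and its inverse, costs the length of the height interval involved. Let $d_e$ be the infimal total cost of transforming one tree into another.

**Theorem 2.6.** *All planar images satisfy*
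$$d_w(f,g)\ \le\ d_e(T_f,T_g)\ =\ \bar D_1(f,g)\ \le\ \int\xi_t\,dt .$$

*Proof.* *Step 1: $d_e\le D_1$.* By (1), $D_1(f,g)=D_1(f,m)+D_1(m,g)$ for $m=\min(f,g)$. We may therefore assume $f\le g$.

Let $T_\Omega$ be the contour tree of the height function on $\Omega$. Subdivide all three trees at the non-regular levels. Fold $T_f$ until its map to $T_\Omega$ is injective, and then add the missing edges by inverse prunes. Do the same for $T_g$.

Fix a regular $t$ and a component $E$ of $\{f\le t\le g\}$. Suppose $E$ contains $a$ contours of $f$ and $b$ contours of $g$ at level $t$. Exactly $|a-1|+|b-1|$ moves involve the edge of $T_\Omega$ through $E$. By excision, $E$ contributes $\dim H_*(E,E\cap f^{-1}(t))$ to $\xi_t$. The complement of $E$ consists of one open disc for each of its $a+b\ge1$ contours, so $\chi(E)=2-a-b$. There are three cases.

- If $a,b\ge1$, the contribution is at least $-\chi(E)=a+b-2$.
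- If $a=0$, it is $\dim H_*(E)=b$.
- If $b=0$, it is $\dim H_*(E,\partial E)=a$.

In each case, the contribution is at least $|a-1|+|b-1|$. Summing over $E$ and integrating over $t$ gives $d_e\le D_1$, and hence $d_e\le\bar D_1$.

*Step 2: realizing a move.* Every finite rooted tree $\Theta$ admits a PL map $\pi:S^2\to\Theta$ that sends $O$ to the root, has a connected planar region over each vertex, and has an annulus fibered by circles over each edge. If $u$ is linear on the edges of $\Theta$, the contour tree of $u\circ\pi$ is $\Theta$ with its flat edges collapsed.

For a prune, use the larger tree. Let $u$ and $u'$ give the leaf its own height and its neighbor's height, respectively. For a fold of edges $xy$ and $xy'$, replace these edges by a tripod with ends $x,y,y'$. Let $u$ and $u'$ give its center the heights of $x$ and $y$, respectively.

The images $u\circ\pi$ and $u'\circ\pi$ realize the trees before and after the move. At thresholds inside the height interval, their foregrounds differ by a disc, or by a pair of pants with contours of both images on its boundary. In either case $\xi_t=1$. Outside the interval, the foregrounds agree. So both $D_1$ and the uniform distance equal the cost of the move.

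*Step 3: equal trees.* It remains to show that $T_f\cong T_g$ implies $\bar D_1(f,g)=d_w(f,g)=0$. For small $\delta>0$, choose a nondecreasing PL function $\psi$ that equals $c$ on $[c-2\delta,c+2\delta]$ for each non-regular value $c$, and is the identity outside the $3\delta$-neighborhoods of these values.

The foregrounds of $\psi f$ are foregrounds of $f$, so their DIU with $F_t$ is bounded independently of $\delta$. They equal $F_t$ outside a set of thresholds of measure $O(\delta)$. Thus $D_1(f,\psi f)$ and $\|f-\psi f\|_\infty$ are both $O(\delta)$. The same holds for $g$.

Cut the sphere along the contours at the levels $c\pm2\delta$, separately for $f$ and $g$. The tree isomorphism matches the resulting annuli and planar pieces. Choose level-preserving homeomorphisms on the annuli and extend them over the other pieces, where $\psi f$ and $\psi g$ are constant. This gives a warp $h$ with $\psi g=\psi f\circ h$.

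Finally, put $f^+=\psi\circ(f+\delta)$. Each foreground of $\psi f$ is some $F_s$, with $s$ at distance at least $2\delta$ from the non-regular values. The foreground of $f^+$ at the same threshold is $F_{s-\delta}$, and $F_s\hookrightarrow F_{s-\delta}$ is a homotopy equivalence.

A warp $h'$ sufficiently close to the identity is homotopic to it through maps that change $f$ by less than $\delta$. Then $h'(F_s)\hookrightarrow F_{s-\delta}$ is also a homotopy equivalence, for all such $s$. Therefore
$$D_1(\psi f,f^+)=D_1(f^+,\psi f\circ h'^{-1})=0.$$
By the Alexander trick, every planar warp is a product of such warps. Since $D_1$ is invariant under warping both arguments, $\bar D_1(\psi f,\psi g)=0$. Letting $\delta\to0$ finishes the proof. ∎

### 2.6 Computational Complexity

For a triangulation of size $n$, the certificate $\Delta$ can be computed in $O(n\log n)$ time. Process the vertices and edges by decreasing threshold, and maintain the components of $U_t$ by union–find.

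For a component containing no vertex of $I_t$, store its highest birth threshold. When it first acquires such a vertex, possibly by merging, record the elapsed difference. The largest recorded difference is the least $k$ satisfying (C1).

For every other component, store one representative vertex of $I_t$. Whenever two such components merge, or one gains a new vertex of $I_t$, record the pair of vertices and the threshold. Any two vertices of $I_t$ in one component of $U_t$ are joined by a chain of pairs recorded so far. It therefore suffices to check (C2) on these $O(n)$ pairs. Each check is a lowest-common-ancestor query in the merge tree of $I_t$. Repeating the procedure for $(-f,-g)$ gives $\Delta$.

## 3 Examples

### 3.1 A Ridge Crossing a Trench

**Proposition 3.1.** *There are planar images with $\Delta=D_\infty=1$ and $d_w=2$.*

*Proof.* Take circles $\gamma$ and $\gamma'$ that cross in two points. Place one disc in each of the four complementary regions. Name the discs so that $\gamma$ separates $A_1\cup B_1$ from $A_2\cup B_2$, while $\gamma'$ separates $A_1\cup B_2$ from $A_2\cup B_1$.

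Let $\omega$ equal 20 outside the discs. Give it conical peaks of heights 30 and 40 in $A_1$ and $A_2$, and pits with bottom values 10 and 0 in $B_1$ and $B_2$. The bottom of the last pit is $O$. Obtain $g$ by adding a thin ridge of height 1 along $\gamma$. Obtain $f$ by cutting a thin trench of depth 1 along $\gamma'$.

We have $V_t=0$ unless $19<t\le21$. For $20<t\le21$, the space $V_t$ is spanned by a point of $\gamma$ and by $[\gamma]$. For $19<t\le20$, it vanishes in degree zero, and its degree-one part is detected by intersection with $\gamma'$. Since $\gamma\cdot\gamma'=0$ modulo 2, no bar crosses level 20. Hence $D_\infty\le1$.

Suppose $\|f-g\circ h\|_\infty<2$. Since $g=21$ on $\gamma$ and $f=19$ on $\gamma'$, the circles $h^{-1}(\gamma)$ and $\gamma'$ are disjoint.

Let $a_i\in A_i$ and $b_i\in B_i$ be extremal points. The set $\{g\circ h>22\}$ lies in $A_1\cup A_2$ and contains $a_1$ and $a_2$. So $h(a_1)$ and $h(a_2)$ lie in different peaks of $g$. As $g(h(a_2))>38$, we get $h(a_i)\in A_i$. The same argument with $\{g\circ h<17\}$ gives $h(b_i)\in B_i$.

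The two disjoint circles now separate all four points from one another. This is impossible, because they cut the sphere into three parts. Thus $d_w\ge2$, and Theorem 2.4 forces all the stated equalities. ∎

### 3.2 A Braid That Prevents Denoising

For a single function on a surface, all bars of length at most $2\delta$ can be removed by a perturbation of size $\delta$ (Bauer et al., 2012). The DIU barcode admits no such bound.

**Theorem 3.2.** *For every $\varepsilon>0$, there are planar images $f,g$ with values in $[0,1]$ and $D_\infty(f,g)\le\varepsilon$, and a threshold $t_0$, with the following property. All images $f',g'$ with $\|f-f'\|_\infty,\|g-g'\|_\infty\le\frac12-\varepsilon$ have nonzero DIU at $t_0$.*

The constant $\frac12$ is optimal, since one can always take $f'=g'=(f+g)/2$.

*Proof.* Fix $N\ge3$. We construct images with values in $[0,N+2]$ and rescale at the end. Write $|x|$ for the maximum norm on $\mathbb R^2$, and place $O$ near infinity.

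*Construction.* Let $p_j=(j,0)$ for $0\le j\le N$, and set
$$f(x)=\max\Big\{0,\ N+1-|x|,\ \max_j\,(N+2)(1-10|x-p_j|)\Big\}.$$
This is a pyramid with a thin spike at each $p_j$. For $1\le j\le N-1$, let $b_j=\{|x|=j+\frac12\}$, and let $c_j$ be the boundary of $[j-\frac14,j+\frac54]\times[-\frac14,\frac14]$. Let $T_j$ be a PL Dehn twist about $c_j$, supported in $\{j-\frac12<|x|<j+\frac32\}$ and away from the spikes. Define
$$\phi=T_1\circ\dots\circ T_{N-1},\qquad g=\max\{f\circ\phi^{-1}-2,\ 0\}.$$

*The bars are short.* If $T_j$ is the first twist to move $x$, then $|x|>j-\frac12$ and $|\phi(x)|<j+\frac32$. Hence $|\phi(x)|\le|x|+2$ for all $x$, which gives $g\le f$.

For $t>0$, we have $G_t=\phi(F_{t+2})$. Every component of $F_t$ or $G_t$ is contractible and contains some $p_j$. So $V_t=H_*(F_t,G_t)$ vanishes in degree two and is spanned in degree zero by points $p_j\in F_t$. In degree one, it is $\ker(H_0G_t\to H_0F_t)$, which is spanned by differences $p_i-p_j$ of points connected in $F_t$.

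For $t>2$, all these classes die in $V_{t-2}$, because $G_{t-2}=\phi(F_t)$ and $\phi$ fixes every $p_j$. For $t\le2$, we have $V_{t-2}=0$. Hence $D_\infty\le2$.

*The twisting accumulates.* Let $\iota$ denote geometric intersection number in the plane punctured at all $p_j$. We claim that
$$\iota\big(b_1,\phi(b_{N-1})\big)>0.\tag{2}$$
Put $z_1=b_1$ and $z_{j+1}=T_j^{-1}(z_j)$. Since $z_j$ lies in $\{|x|\le j+\frac12\}$, we have $\iota(z_j,b_j)=0$. The inequality
$$|\iota(T_c^{\pm1}z,b)-\iota(c,z)\,\iota(c,b)|\le\iota(z,b)$$
(Farb & Margalit, 2012, Proposition 3.4) therefore gives $\iota(z_{j+1},b_j)=2\,\iota(z_j,c_j)$. This is positive for $j=1$.

For $j\ge2$, the curves $b_j$ and $c_j$ cut the sphere into four punctured discs. One of these contains $b_{j-1}$ as a curve parallel to its boundary. If $\iota(z_j,c_j)$ were zero, $z_j$ could be isotoped into one of the four discs, giving $\iota(z_j,b_{j-1})=0$. By induction, $\iota(z_{j+1},b_j)>0$ for all $j$. Since $z_N=\phi^{-1}(b_1)$, this proves (2).

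*No nearby pair has zero DIU.* Let $f',g'$ be within $(N-1)/2$ of $f,g$, and let $F',G'$ be their foregrounds at $t_0=N/2$. Then $F'$ contains $b_1$, while $G'$ contains every $p_j$ and misses $\phi(b_{N-1})$.

Suppose their DIU is zero. By (1), $H_*(F'\cup G',G')=0$. Replace $G'$ and $F'\cup G'$ by thin regular neighborhoods $G''\subset\operatorname{int}U''$. Every component $W$ of the closure of $U''\setminus G''$ satisfies $H_*(W,W\cap G'')=0$. It is therefore an annulus attached to $G''$ along one boundary circle.

These annuli contain no punctures. Hence $b_1$ can be isotoped into $G''$, and so off $\phi(b_{N-1})$. This contradicts (2). Divide by $N+2$ and choose $N$ with $2/(N+2)\le\varepsilon$. ∎

## 4 Conclusion

Short-lived discrepancies between intersection and union guarantee that two images nearly agree after a warp. In the plane, the guarantee has optimal constant 2 and can be checked in near-linear time. Integrating the DIU over thresholds generates an edit distance between contour trees. The braid example shows that the warp cannot in general be found by first denoising the pair to zero DIU.

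**Limitations and future work.** Our results are theoretical, and we have not evaluated $\Delta$ or $D_1$ as training losses. We control intensities but not how far the warp moves points. We do not know the optimal constant in positive genus. Dimension two is essential: in three dimensions, a knotted solid torus can include into an unknotted one by a homotopy equivalence.

## A Appendix

### A.1 Free Sweeps

A round is *free* if it is taken over the graph with one cell at each level. Write $A^{[k]}$ for the result of a free $k$-sweep of $A$. This is a discrete form of the image of a Reeb graph in its smoothing (de Silva et al., 2016).

**Lemma A.1.** *Two cells of level $t$ are identified in $A^{[k]}$ if and only if a path with levels in $[t-k,t+k]$ joins them in $A$.*

*Proof.* A free up-round identifies two edges exactly when their lower endpoints already coincide. It identifies vertices along chains of such pairs. By induction, $j$ free up-rounds therefore identify two cells of level $t$ exactly when they are joined within $[t-j,t]$.

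Let $A'$ be the result of $k$ free up-rounds. By symmetry, the down-rounds identify two cells exactly when they are joined in $A'$ within $[t,t+k]$. Such a path lifts to a path in $A$ within $[t-k,t+k]$, by inserting connections between identified cells. Conversely, given a path in $A$ within $[t-k,t+k]$, the two ends of each excursion below $t$ coincide in $A'$. Those excursions can be deleted. ∎

### A.2 Proof of Theorem 2.5

After scaling, choose an integer $k$ with $D_\infty+1<k\le D_\infty+2$. Lemma 2.1 then applies with $k-1$. Put $R=\mathcal G(f,g)$ and $Z=R^{[k]}$, and let $\Phi:\Omega\to R\to Z$ be the composite of the collapse map and the quotient map.

**Step 1: a common graph.** Let $R^\circ$ be the image of $\mathcal G(f)$ in $R$. It carries $\pi_1(R)$, so the rest of $R$ consists of attached trees. Any path between cells of $R^\circ$ can therefore be shortened to lie in $R^\circ$. By Lemma A.1, the map $(R^\circ)^{[k]}\to Z$ is injective.

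Put $Y=\mathcal G(f)^{[k]}$. By Lemmas 2.1(b) and A.1, cells of $\mathcal G(f)$ with the same image in $R$ have the same image in $Y$. We obtain a factorization
$$\mathcal G(f)\twoheadrightarrow R^\circ\twoheadrightarrow Y\longrightarrow Z .$$

For both $\mathcal G(f)$ and $R^\circ$, the map to $Z$ factors through the free $k$-sweep. Their $k$-sweeps over $Z$ are therefore free. In particular, the first sweep of $\mathcal G(f)$ over $Z$ produces $Y$.

Let $Y'$ be the result of a second sweep over $Z$. By functoriality, $R^\circ\to Y$ induces a surjection $(R^\circ)^{[k]}\to Y'$ over $Z$. Its composite with $Y'\to Z$ is injective, so $Y'\to Z$ is injective.

This verifies hypothesis (i) of Lemma 2.3 with $s=2$. Hypothesis (ii) follows from Lemma 2.1(a) in degree zero. The same argument applies to $g$. We obtain terracings $\sigma_f,\sigma_g$ with graph $Z$, within $2k+O(1)$ of $f$ and $g$, and with $O$ at the same vertex.

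The collapse map of $\sigma_f$ is homotopic to $x\mapsto\Phi(x,f(x))$, with the track of $x$ at levels within $2k+O(1)$ of $f(x)$. The corresponding statement holds for $g$. Since $\Gamma^f$ and $\Gamma^g$ are homotopic in $\Omega$, the two collapse maps are homotopic.

**Step 2: matching the handles.** The two collapse maps have a common kernel $M\subseteq H_1(S)$. For each terracing, choose a standard pair of curves for each handle of each region. By Mayer–Vietoris, $M$ is spanned by these curves and by the circles of the terracing.

The circles are orthogonal to $M$ under the intersection form, and the handle curves have a nondegenerate intersection matrix. The handle curves of either terracing thus form a basis of $M/(M\cap M^\perp)$. Consequently, the intersection matrix between the two bases is square and invertible.

A nonzero term of its determinant matches the curves of the two bases in pairs with odd intersection number. This defines a 2-regular bipartite multigraph on the handles, which has a perfect matching. Fix such a matching.

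Suppose it matches a handle of $\sigma_f$ at vertex $v$ with a handle of $\sigma_g$ at vertex $w$. Let $m$ be the level of $v$, and let $c,c'$ be curves on these handles with $c\cdot c'=1$. On $c$, we have $|f-m|\le2k+O(1)$.

By Lemma 2.1(a), the lift of $c$ to $\Gamma^f$ is homologous to a cycle $z$ in $\Gamma^g$, within the part of $\Omega$ at heights within $3k+O(1)$ of $m$. We may take $z$ in the same component of this part as the lift of $c$. The projection of $z$ to $S$ is homologous to $c$, so it meets $c'$ at some point $y$.

Choose $x\in c$. Concatenate the track of $x$, the image under $\Phi$ of a path from $(x,f(x))$ to $(y,g(y))$ in that component, and the track of $y$. Up to $O(1)$, these three paths stay within $4k$, $3k$ and $5k$ of $m$. Hence there is an integer $K=5k+O(1)$ such that every matched pair $v,w$ is joined in $Z$ within $K$ of the level of $v$.

**Step 3: moving the handles.** Apply a free $K$-sweep to both terracings. By Lemma 2.2, labels change by at most $K$, and both terracings gain the same additional genus at each vertex of $Z^{[K]}$.

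Every matched pair $v,w$ is now joined by a monotone path of length at most $K$. To see this, suppose by symmetry that $w$ has level at least $m$. By Lemma A.1, the last vertex of level $m$ on the path from Step 2 is identified with $v$. The remainder of the path lies in $[m,m+K]$, so any two of its vertices at the same level are identified. Choosing one of its edges between each pair of consecutive levels, from $m$ up to the level of $w$, gives the monotone path.

A handle can be moved across an edge by replacing the corresponding circle with one that cobounds with it a genus-one subsurface containing the handle. This changes the label on that subsurface by one. Several handles can be moved at once, using disjoint subsurfaces of the appropriate genera that avoid $O$.

In the first terracing, use at most $K$ such steps to bring all ascending handles to their partners' vertices, and then at most $K$ steps for the descending handles. Each label changes by at most $K$ in absolute value.

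The two terracings now have the same graph and the same genus at every vertex, so they differ by a warp by (W). They lie within $2k+2K+O(1)$ of $f$ and within $2k+K+O(1)$ of $g$, respectively. Therefore
$$d_w(f,g)\le4k+3K+O(1)=19D_\infty(f,g)+O(1).$$
Dividing by the scaling factor and letting it tend to infinity proves the theorem. ∎
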